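# A min-max formula for estimating a smooth convex function of several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an explicit operator which turns any bounded estimate of a convex function of $d$ variables into a convex one. Its error at each point is at most four times the largest mean absolute error of the initial estimate along a segment starting at that point. A refinement built from Nadaraya-Watson estimates is studied in the interior of the design region. We assume that the regression function and the design density have $s\ge3$ continuous derivatives, with $s$ known, and that the errors have moments of all orders. This convex estimate has the rate $n^{-s/(2s+d)}$ at every point, with no curvature condition and no logarithmic loss. Where the Hessian is nonsingular, it equals the Nadaraya-Watson estimate with probability tending to one. Where the Hessian has locally constant rank $r$, it has the rate $n^{-s/(2s+r)}$, although neither $r$ nor the flat directions are known. For normal errors the latter rate is locally minimax if the function stays smooth and convex slightly beyond the design region. For $d=1$ and normal errors the estimate has the local minimax rate at every point.

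AMS Subject classification: 62G08, 62G20

Keywords and Phrases: nonparametric regression, order restricted inference, convexity, Nadaraya-Watson estimate, maximal function, local minimax risk

## 1 Introduction

Cost functions, production frontiers and option prices are convex or concave on theoretical grounds, and they are usually believed to be smooth as well. Each property has its own statistical theory. A kernel estimate of a function of $d$ variables with $s$ derivatives is asymptotically normal with the rate $n^{-s/(2s+d)}$, which is optimal without shape restrictions [see Stone (1980)], but it need not be convex. The least squares estimate of Hildreth (1954) is convex, but it is not designed to use higher derivatives. For $d=1$ its rate is $n^{-2/5}$ at a point of positive curvature [see Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001)], and it is faster where the function is flat [see Chen and Wellner (2016) and Ghosal and Sen (2017)]. For consistency and global risks in several variables we refer to Seijo and Sen (2011), Han and Wellner (2016), Kur and Putterman (2022) and Kur, Gao, Guntuboyina and Sen (2024).

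Birke and Dette (2005) combined the two properties by rearranging the derivative of a kernel estimate $\hat m$ and integrating the result. For $d=1$, $s=3$ and a strictly convex regression function $m$, they showed that this changes $\hat m(x)$ by a negligible amount if $m''(x)>0$. The curvature assumption is essential. If $\tilde m$ is their estimate on $[0,1]$, taken without its auxiliary smoothing, then

$$\tilde m(0)-2\tilde m(1/2)+\tilde m(1)=\min_c\int_0^1|\hat m'(t)-c|\,dt .$$

For affine $m$ the estimate therefore inherits the error of $\hat m'$ instead of the error of $\hat m$ [see Dette, Kroll and Volgushev (2026) for rearrangements under a flat truth]. In several variables a lack of curvature is quite common. For example, every function which is homogeneous of degree one has a singular Hessian.

Other corrections come with guarantees in a global norm. This applies to projections [see Mammen, Marron, Turlach and Wand (2001)] and to the greatest convex minorant, which is a contraction for the uniform norm [see Aguilera, Forzani and Morin (2010) and Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021)]. At a fixed point the minorant inherits extreme errors: its value at $1/2$ is at most the larger of the minima of $\hat m$ over the two halves of $[0,1]$.

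Two questions thus remain. Can convexity be imposed without losing accuracy at any point, whatever the convex function and the dimension? And when does convexity make a smooth function easier to estimate? We address both with one construction. Theorem 2.1 bounds the pointwise error of a convexified estimate by a maximal function of the initial error, with a constant independent of $d$. We then consider interior points in a regression model with $s\ge3$ derivatives, a smooth design density and errors with all moments. Theorems 2.3 and 2.4 show that a single convex estimate has the following properties.

* It never loses the kernel rate.
* It reproduces the kernel estimate where the Hessian is nonsingular.
* It has the rate of an $r$-dimensional problem where the Hessian has locally constant rank $r$.

For $s=3$ there is a dichotomy at every point: the new estimate is equivalent to the kernel estimate if the Hessian is nonsingular, and its error is of smaller order otherwise. To our knowledge no convex estimate with these properties was available before.

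The construction has several precursors. Its form recalls the min-max formula of isotonic regression and its block version [see Barlow, Bartholomew, Bremner and Brunk (1972) and Deng and Zhang (2020)]. Smoothing windows are compared in pairs by Goldenshluger and Lepski (2008), who need thresholds and in general pay a logarithmic factor. Local averages whose bias has a known sign under convexity were used for $d=1$ by Dümbgen (2003) and Cai and Low (2015). The idea of judging an estimate separately at each convex function is also taken from the latter paper.

The estimates and their main properties are presented in Section 2. Lower bounds are given in Section 3 and examples in Section 4. The proofs are collected in an Appendix.

## 2 Convex estimation

We work in the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The $X_i$ are i.i.d. with an unknown density $f$ on a compact convex set $\mathcal X\subset\mathbb R^d$. The $\varepsilon_i$ are i.i.d. and independent of the design, with mean 0, variance 1 and finite moments of all orders. The function $\sigma$ is positive and continuous, $m$ is convex, and $m,f\in C^s(\mathcal X)$ for an integer $s\ge3$, with

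$$\|m\|_{C^s},\quad \|f\|_{C^s},\quad \sup 1/f,\quad \sup\sigma\ \le\ L. \tag{2.2}$$

We estimate $m$ on an open convex set $\Omega$ whose closure lies in the interior of $\mathcal X$.

The main idea does not depend on this model. For a bounded Borel function $u$ on $\Omega$ let

$$\Lambda_u(y,x)=\int_0^1(6t-2)\,u\big(y+t(x-y)\big)\,dt. \tag{2.3}$$

This is the value at $x$ of the least squares line fitted to $u$ on the segment from $y$ to $x$. As in the method of Birke and Dette (2005), an estimated slope is integrated from an initial point $y$. They average over the initial point, whereas we maximize over it. Writing conv for the greatest convex minorant on $\Omega$, we define

$$\mathcal Cu=\operatorname{conv}\Big(\sup_{y\in\Omega}\Lambda_u(y,\cdot)\Big). \tag{2.4}$$

**Theorem 2.1.** *For every bounded Borel function $u$ and every convex function $m$ on $\Omega$, smooth or not, and for every $x\in\Omega$,*

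$$|\mathcal Cu(x)-m(x)|\le4\sup_{y\in\Omega}\int_0^1|u-m|\big(x+t(y-x)\big)\,dt. \tag{2.5}$$

**Remark 2.2.** In particular $\mathcal Cu=u$ for convex $u$. For $d=1$ the Hardy-Littlewood maximal theorem gives $\|\mathcal Cu-m\|_{L^p}\le C_p\|u-m\|_{L^p}$ for all $1<p\le\infty$. Up to the constant, this is a convex counterpart of the inequality for monotone rearrangements in Chernozhukov, Fernández-Val and Galichon (2009).

For $d\ge2$ the segments in (2.5) cannot be replaced by balls centred at $x$, whatever the operator and the constant. To see this, let $\Omega=(-3,3)^d$ and

$$u(x)=\max\big(T|x_2|,\,I\{|x_1|<1\}\big),\qquad m_c(x)=\max(T|x_2|,c).$$

All ball averages of $|u-m_1|$ around 0, and of $|u-m_0|$ around $(\pm2,0,\dots,0)$, are $O(1/T)$. As $T\to\infty$, the values of the convex output at these three collinear points would tend to $0,1,0$, which is impossible.

In order to gain from flat directions we now replace the endpoints $x$ and $y$ by ellipsoids. Let $\mathbb B$ be the closed unit ball, and put $[H]=H^{1/2}\mathbb B$ for a nonnegative definite matrix $H$. An ellipsoid is a set $E=x+[H]$ with $H$ positive definite. We write $E^0=[H]$ and $\lambda E=x+\lambda E^0$.

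Let $K$ be a $C^\infty$ kernel supported in $\mathbb B$, with integral 1 and vanishing moments of orders $1,\dots,s-1$. Put

$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big),\qquad \hat w_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)Y_i .$$

With $h_n=c_0n^{-1/(2s+d)}$ for a fixed $c_0>0$, the Nadaraya-Watson estimate is $\hat m=\hat w_{h_n}/\hat f_{h_n}$. The convex estimate is obtained in three steps.

*Step 1: local averages.* Let $B=c+A\mathbb B\subset\Omega$, where $A$ is positive definite with eigenvalues $a_1,\dots,a_d$. Define $h=h(B)\in(0,h_n]$ as the unique solution of

$$h^{2s}\prod_{j=1}^d\max(a_j,h)=h_n^{2s+d}. \tag{2.6}$$

This bandwidth balances the bias and the variance of a kernel estimate averaged over $B$. It equals $h_n$ if all $a_j\le h_n$. Fix a $C^\infty$ probability density $\omega$ supported in $\mathbb B$, and set

$$\hat D_B=\max\Big\{\frac1n,\int\omega(z)\hat f_h(c+Az)\,dz\Big\},\qquad \hat Z_B=\frac1{\hat D_B}\int z\,\omega(z)\hat f_h(c+Az)\,dz,$$

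$$\hat X_B=c+\frac{A\hat Z_B}{\max(1,|\hat Z_B|)},\qquad \hat Y_B=\frac1{\hat D_B}\int\omega(z)\hat w_h(c+Az)\,dz. \tag{2.7}$$

Thus $\hat X_B\in B$, and $(\hat X_B,\hat Y_B)$ estimates a weighted mean of the points $(y,m(y))$, $y\in B$.

*Step 2: interpolation.* Put $\rho=1/(8d)$, and let $z_0,\dots,z_d$ be the vertices of a regular simplex with centre 0 and $|z_j|=1/4$. The *cells* of an ellipsoid $E=x+[H]\subset\Omega$ are

$$B_j=x+H^{1/2}(z_j+\rho\mathbb B)\subset\tfrac12E,\qquad j=0,\dots,d.$$

The simplex has inradius $2\rho$. A comparison of support functions therefore shows that the simplex with vertices $\hat X_{B_0},\dots,\hat X_{B_d}$ contains $\rho E$. Let $\hat\mu(E)$ be the value at $x$ of the affine function through the $d+1$ points $(\hat X_{B_j},\hat Y_{B_j})$. This is a version of the grouping method of Wald (1940).

*Step 3: the min-max formula.* For ellipsoids $F=y+[G]$ and $E=x+[H]$ in $\Omega$ put $\gamma=\rho/8$, $S=G+H+(x-y)(x-y)^T$ and

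$$E_1=\frac{2y+x}3+[\gamma^2S],\qquad E_2=\frac{y+2x}3+\big[\tfrac14H+\gamma^4S\big]. \tag{2.8}$$

Both sets lie in the convex hull of $E\cup F$ (see Lemma A.1). The extrapolation $\hat\Lambda(F,E)=2\hat\mu(E_2)-\hat\mu(E_1)$ takes the place of (2.3), and the estimate is

$$\hat m_C=\operatorname{conv}\hat U,\qquad \hat U(x)=\inf_{E\subset\Omega\text{ with centre }x}\ \sup_{F\subset\Omega}\ \hat\Lambda(F,E). \tag{2.9}$$

It is a finite convex function for every sample, and it requires no knowledge of $f$, $\sigma$ or $L$. Its values are measurable, being infima over $\sigma$-compact sets of functions which are jointly lower semicontinuous in the data and the parameters.

For an ellipsoid $E$ with centre $x$ define

$$b(E)=\max_{z\in E^0}\frac{m(x+z)+m(x-z)}2-m(x),\qquad \delta_n(x)=\inf_{E\subset\Omega\text{ with centre }x}\big\{b(E)+h(E)^s\big\}. \tag{2.10}$$

The quantity $\delta_n(x)$ is the error bound of an oracle which knows $m$ and averages a kernel estimate over the most favourable ellipsoid. Letting $E$ shrink to a point shows that $\delta_n(x)\le h_n^s$.

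**Theorem 2.3.** *Under the assumptions of this section there are constants $n_0$ and $C_q$, $q\ge1$, such that for all $n\ge n_0$ and all $x\in\Omega$*

$$\big(\mathbb E|\hat m_C(x)-m(x)|^q\big)^{1/q}\le C_q\,\delta_n(x)\le C_q\,h_n^s. \tag{2.11}$$

*The constants do not depend on $x$, and they depend on $m,f,\sigma$ only through $L$.*

Let $\partial_v^j$ denote the $j$th derivative in the direction of the unit vector $v$. We call $x$ *curved* if for every $v$ one of the numbers $\partial_v^jm(x)$, $2\le j\le s-1$, is nonzero. We call $x$ *flat* if for some $v$ all the numbers $\partial_v^jm(x)$, $2\le j\le s$, vanish. By convexity the first nonzero derivative of order at least two has even order. Hence for odd $s$ every point is either curved or flat. For $s=3$ the curved points are exactly those with nonsingular Hessian.

**Theorem 2.4.** *Let the assumptions of Theorem 2.3 hold, and let $x\in\Omega$.*

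*(a) If $x$ is curved, then $\hat m_C(x)-\hat m(x)=o_p(h_n^s)$.*

*(b) If the Hessian of $m$ is nonsingular on a compact set $\mathcal K\subset\Omega$, then $P(\hat m_C=\hat m\text{ on }\mathcal K)\to1$.*

*(c) If $x$ is flat, then $\delta_n(x)=o(h_n^s)$.*

*(d) If $m$ is affine on a $(d-r)$-dimensional disc with centre $x$, then $\delta_n(x)=O(n^{-s/(2s+r)})$. Such a disc exists if the Hessian has constant rank $r$ near $x$.*

Since $h_n^s$ is a constant multiple of $(nh_n^d)^{-1/2}$, part (a) transfers the classical limit theorem for $\hat m$ to the convex estimate.

**Corollary 2.5.** *Under the same assumptions, at every curved point $x\in\Omega$,*

$$\sqrt{nh_n^d}\,\big(\hat m_C(x)-m(x)-h_n^s\beta(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{\sigma^2(x)}{f(x)}\int K^2\Big),$$

*where*

$$\beta(x)=\sum_{|\alpha|=s}\frac1{\alpha!}\int u^\alpha K(u)\,du\ \frac{\partial^\alpha(mf)-m\,\partial^\alpha f}{f}(x).$$

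## 3 Further discussion

We next show that these rates cannot be improved, even if $m$ is known in advance up to an error of the same order. For $\tau>0$ let $\mathcal M(\tau)$ be the set of convex functions $g\in C^s(\mathcal X)$ with $\|g-m\|_{C^s}\le1$ and $\sup|g-m|\le\tau$. For an estimate $T$ put

$$R_n(T,\tau)=\sup_{g\in\mathcal M(\tau)}\mathbb E_g|T-g(x)|.$$

**Theorem 3.1.** *Let the assumptions of Section 2 hold with standard normal errors, and fix $m$ and $x\in\Omega$. Suppose that one of the following conditions is satisfied.*

*(i) $d=1$ and $\tau_n=\delta_n(x)$.*

*(ii) The function $m$ is convex and of class $C^s$ on a convex neighbourhood of $\mathcal X$, its Hessian has constant rank $r$ near $x$, and $\tau_n=n^{-s/(2s+r)}$.*

*Then, with the infimum taken over all estimates, convex or not,*

$$0<\liminf_{n\to\infty}\ \inf_T\frac{R_n(T,\tau_n)}{\tau_n}\le\limsup_{n\to\infty}\frac{R_n(\hat m_C(x),\tau_n)}{\tau_n}<\infty. \tag{3.1}$$

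In every open set the points at which the rank of the Hessian is maximal form an open subset. The rank condition in (ii) therefore holds on an open dense subset of $\Omega$, with $r$ depending on the point.

**Remark 3.2.** The gain in Theorem 2.4 (c) and (d) is due to convexity, as the familiar superefficiency argument shows [see Brown and Low (1996)]. Let the errors be normal, and suppose that $T_n-m(x)=o_p(h_n^s)$ under $m$. For fixed $A$, add to $m$ a bump at $x$ of width $Ah_n$ and height $\epsilon(Ah_n)^s$. Here $\epsilon$ does not depend on $A$ and is so small that the bump has $C^s$-norm at most 1. These alternatives are contiguous, so that the risk of $T_n$ under them is at least $(\epsilon A^s+o(1))h_n^s$. As $A$ is arbitrary, $T_n$ cannot have the rate $h_n^s$ uniformly over an unrestricted $C^s$-ball around $m$. By (2.11), $\hat m_C$ does have this rate uniformly over the convex members of the ball.

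**Remark 3.3.** Some matters are not settled here. For $d\ge2$ we do not prove a lower bound at points where the rank is not locally constant. The estimate (2.9) is shown to be smooth only where it coincides with $\hat m$. Compared with Birke and Dette (2005) we need more moments and a bandwidth of the optimal order. Finally, $\rho$ and $\gamma$ were chosen for short proofs, and we make no claim about the computing time or the small sample behaviour of (2.9).

## 4 Examples

### 4.1 Constant returns to scale

Let $\mathcal X\subset(0,\infty)^d$ and $m(x)=-\prod_jx_j^{\alpha_j}$, where $\alpha_j>0$ and $\sum_j\alpha_j=1$. The Hessian is congruent to $\operatorname{diag}(\alpha)-\alpha\alpha^T$ and has rank $d-1$ everywhere. The flat direction is the ray through $x$, so it changes from point to point. For $d=2$ and $s=3$ the kernel estimate has the rate $n^{-3/8}$. The convex estimate has the rate $n^{-3/7}$, without being told that $m$ is homogeneous.

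### 4.2 Option pricing functions

Suppose that the risk neutral gross return $R$ of an asset has a distribution which does not depend on the current price $x_1$. The price of a call with strike $x_2$ is then proportional to $\mathbb E(x_1R-x_2)_+$, which is convex and homogeneous of degree one [see Merton (1973)]. If $R$ has finite mean and a positive $C^{s-2}$ density on $(0,\infty)$, the Hessian has rank one. In model (2.1) the bivariate price function is therefore estimated with the univariate rate $n^{-s/(2s+1)}$.

## 5 Appendix: Proofs

Throughout, $c$ and $C$ are positive constants which may change from line to line, $n$ is sufficiently large, and $\|\cdot\|_q$ is the $L^q$-norm of a random variable.

### 5.1 Proof of Theorem 2.1.

For affine $G$ we have $\int_0^1(6t-2)G(t)\,dt=G(1)$. Now let $G$ be convex. After subtraction of the affine function which agrees with it at $1/3$ and $1$, it is nonnegative on $[0,1/3]$ and nonpositive on $[1/3,1]$. Hence

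$$\Lambda_m(y,x)\le m(x)\qquad\text{for all }y\in\Omega. \tag{5.1}$$

Let $\ell$ be a supporting affine function of $m$ at $x$. For $z\in\Omega$ the function $G(t)=(m-\ell)(x+t(z-x))$ is nonnegative and nondecreasing, so that

$$\Lambda_m(x,z)-\ell(z)=G(1/3)+\int_0^1(6t-2)\{G(t)-G(1/3)\}\,dt\ge0. \tag{5.2}$$

Denote the right hand side of (2.5) by $N$. Because $|6t-2|\le4$, both $|\Lambda_u-\Lambda_m|(y,x)$ and $|\Lambda_u-\Lambda_m|(x,z)$ are at most $N$. Thus (5.1) gives $\mathcal Cu(x)\le m(x)+N$. By (5.2),

$$\sup_y\Lambda_u(y,z)\ge\Lambda_u(x,z)\ge\ell(z)-N\qquad\text{for all }z\in\Omega .$$

The function $\ell-N$ is therefore a convex minorant in (2.4), and $\mathcal Cu(x)\ge m(x)-N$. □

### 5.2 Proof of Theorem 2.3.

Let $g$ be a convex function with Lipschitz constant $L_g$. Define $b_g(E)$ as in (2.10), and put $J_g(E)=g(x)+b_g(E)$, where $x$ is the centre of $E$. We measure the error of a local average by

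$$e_g(B)=\inf_\pi\Big\{\Big|\hat Y_B-\int g\,d\pi\Big|+L_g\Big|\hat X_B-\int y\,d\pi(y)\Big|\Big\},$$

where $\pi$ ranges over the probability measures on $B$. The index is omitted if $g=m$. Put $\kappa=4/(\rho\gamma^2)$. The proof rests on a deterministic and a stochastic lemma, which are established in Sections 5.3 and 5.4.

**Lemma A.1.** *Let $F=y+[G]$ and $E=x+[H]$ be ellipsoids in $\Omega$. Then $E_1$ and $E_2$ lie in the convex hull of $E\cup F$, which is contained in both $x+2[S]$ and $y+2[S]$. Every cell $B$ of $E_1$ or $E_2$ satisfies $\kappa B\supset E\cup F$.*

*Let $g$ be convex and Lipschitz on this convex hull, let $\ell$ support $g$ at $y$, and let $\bar e$ be the maximum of $e_g(B)$ over these cells. Then*

$$\hat\Lambda(F,E)\le2J_g(E_2)-J_g(\rho E_1)+3\bar e\le g(x)+b_g(E)+3\bar e, \tag{5.3}$$

$$\hat\Lambda(F,E)\ge\ell(x)+\tfrac14\max_{\rho E_2}(g-\ell)-\tfrac32b_g(F)-3\bar e. \tag{5.4}$$

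**Lemma A.2.** *(i) With constants as in Theorem 2.3, every ellipsoid $E\subset\Omega$ satisfies*

$$\|N(E)\|_q\le C_q\,h(E)^s,\qquad\text{where }\ N(E)=\sup\{e(B):B\subset\Omega,\ \kappa B\supset E\}.$$

*(ii) For every $\eta\in(0,1)$ the following inequalities hold with probability tending to one:*

$$\sup_{B\subset\Omega}e(B)\le h_n^{s-\eta},\qquad \inf_\Omega\hat f_{h_n}\ge\frac1{2L},\qquad \sup_\Omega\|D^j(\hat m-m)\|\le h_n^{s-j-\eta}\quad(j=0,1,2).$$

Fix an ellipsoid $E\subset\Omega$ with centre $x$. By (5.3),

$$\hat m_C(x)\le\sup_F\hat\Lambda(F,E)\le m(x)+b(E)+3N(E).$$

For the opposite bound we use $E$ as the initial ellipsoid. Let $\ell$ be the tangent plane of $m$ at $x$, and let $F\subset\Omega$ be any ellipsoid, with centre $y$. By (5.4), with the roles of $E$ and $F$ exchanged,

$$\sup_{F'}\hat\Lambda(F',F)\ge\hat\Lambda(E,F)\ge\ell(y)-\tfrac32b(E)-3N(E).$$

The right hand side is an affine function of $y$. It minorizes $\hat U$, and hence also $\hat m_C$. Consequently

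$$|\hat m_C(x)-m(x)|\le\tfrac32b(E)+3N(E),$$

and (2.11) follows from Lemma A.2 (i) by taking the infimum over $E$. □

### 5.3 Proof of Lemma A.1.

Support functions show that $[H]$ increases with $H$ and that $[G+H]\subset[G]+[H]$. Let $c_1,c_2$ be the centres of $E_1,E_2$. Since $2\gamma\le\rho$,

$$2c_2=c_1+x,\qquad 2E_2^0=[H+4\gamma^4S]\subset E^0+\rho E_1^0. \tag{5.5}$$

Every point of $E_1$ can be written as $y+(\frac13+\gamma t)(x-y)+\gamma u+\gamma v$ with $|t|\le1$, $u\in[G]$ and $v\in[H]$. With $\lambda=\frac12+\frac32\gamma t\in[\frac14,\frac34]$ this point equals

$$(1-\lambda)p+\lambda p',\qquad p=y+\frac{\gamma u}{1-\lambda}\in F,\qquad p'=c_2+\frac{\gamma v}\lambda\in\rho E_2, \tag{5.6}$$

where we used $\gamma/\lambda\le\rho/2$. Moreover $p'=\frac13y+\frac23\big(x+\frac{3\gamma}{2\lambda}v\big)$ lies in the convex hull of $E\cup F$. Thus $E_1$ lies in this hull, and by (5.5) so does $E_2$. The hull is contained in $x+2[S]$ and in $y+2[S]$, because $[S]$ contains $[G]$, $[H]$ and $\pm(x-y)$. Every cell satisfies $B^0\supset\rho\gamma^2[S]$, so that $\kappa B^0\supset4[S]$ and $\kappa B\supset E\cup F$.

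Next let $W$ be one of $E_1,E_2$, with centre $w$ and cells $B_j$. We claim that

$$J_g(\rho W)-\bar e\le\hat\mu(W)\le J_g(W)+\bar e. \tag{5.7}$$

We have $\hat\mu(W)=\sum_j\lambda_j\hat Y_{B_j}$, where $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\hat X_{B_j}=w$. Jensen's inequality gives $\hat Y_{B_j}\ge g(\hat X_{B_j})-\bar e$. The affine function which interpolates $g$ at the points $\hat X_{B_j}$ dominates $g$ on their convex hull, and hence on $\rho W$. Its value at $w$ is therefore at least $J_g(\rho W)$, which proves the first inequality.

For the second, let $\ell_w$ support $g$ at $w$. Its slope is at most $L_g$, so that

$$\hat Y_{B_j}\le\ell_w(\hat X_{B_j})+\max_{B_j}(g-\ell_w)+\bar e .$$

As $g-\ell_w\ge0$ and $B_j\subset\frac12W$, the maximum is at most $2b_g(\frac12W)\le b_g(W)$. Summation with the weights $\lambda_j$ completes the proof of (5.7).

The first inequality in (5.3) follows from (5.7). By (5.5), for $z\in E_2^0$ there are $z'\in\rho E_1^0$ and $z''\in E^0$ with

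$$c_2\pm z=\tfrac12(c_1\pm z')+\tfrac12(x\pm z''). \tag{5.8}$$

Convexity gives $2J_g(E_2)\le J_g(\rho E_1)+J_g(E)$, which is the second inequality.

Finally, (5.7) and $2c_2-c_1=x$ yield

$$\hat\Lambda(F,E)\ge\ell(x)+2J_{g-\ell}(\rho E_2)-J_{g-\ell}(E_1)-3\bar e .$$

Put $M=\max_{\rho E_2}(g-\ell)$. Since $g-\ell\ge0$, we have $2J_{g-\ell}(\rho E_2)\ge M$, and $g-\ell\le2b_g(F)$ on $F$. By (5.6), $J_{g-\ell}(E_1)\le\frac32b_g(F)+\frac34M$. This proves (5.4). □

### 5.4 Proof of Lemma A.2.

*A maximal inequality.* For an ellipsoid $Q=c+T\mathbb B$ let $\mathcal F(Q)$ be the class of functions $u\mapsto\phi(T^{-1}(u-c))$, where $\phi$ is continuous, is supported in $\mathbb B$, and has a Fourier transform with $|\tilde\phi(\xi)|\le(1+|\xi|)^{-d-1}$. This class does not depend on the choice of the invertible matrix $T$ representing $Q$. Put

$$Z(Q)=(n|Q|)^{-1/2}\max_{k=0,1}\ \sup_{\varphi\in\mathcal F(Q)}\Big|\sum_{i=1}^n\big\{\varphi(X_i)Y_i^k-\mathbb E\,\varphi(X_i)Y_i^k\big\}\Big| .$$

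For i.i.d. variables $W_i$ and $q\ge2$ the inequality of Rosenthal (1970) states that

$$\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|_q\le C_q\big\{(n\mathbb E|W_1|^2)^{1/2}+(n\mathbb E|W_1|^q)^{1/q}\big\}.$$

We apply it to $W_i(\xi)=\exp\{\mathrm i\,\xi^TT^{-1}(X_i-c)\}\,I\{X_i\in Q\}\,Y_i^k$, whose absolute moments of each positive order are $O(|Q|)$. By Fourier inversion the supremum in $Z(Q)$ is at most

$$\int(1+|\xi|)^{-d-1}\Big|\sum_i\{W_i(\xi)-\mathbb EW_i(\xi)\}\Big|\,d\xi .$$

Minkowski's inequality now gives $\|Z(Q)\|_q\le C_q$ whenever $n|Q|\ge1$.

For a fixed ellipsoid $Q_0$ and $\lambda\ge1$ let $\mathcal Q(Q_0,\lambda)$ be the family of ellipsoids $Q$ with $Q\subset\lambda Q_0$, $\lambda Q^0\supset Q_0^0$ and $n|Q|\ge1$. We show that for all $q\ge1$ and $\eta>0$

$$\Big\|\sup_{Q\in\mathcal Q(Q_0,\lambda)}Z(Q)\Big\|_q\le C_{q,\eta}\,\lambda^\eta. \tag{5.9}$$

In affine coordinates in which $Q_0=\mathbb B$, these ellipsoids have the form $c+T\mathbb B$ with $|c|\le\lambda$ and $T$ symmetric with eigenvalues in $[1/\lambda,\lambda]$. This parameter set has a $1/(2\lambda)$-net for the norm $|c|+\|T\|$ with at most $C\lambda^{2(d+d^2)}$ elements. If $(c',T')$ is a net point within this distance of $(c,T)$, then $Q'=c'+2T'\mathbb B$ satisfies $Q\subset Q'\subset3Q$. A change of variables gives $\mathcal F(Q)\subset3^{d+1}\mathcal F(Q')$, and so $Z(Q)\le CZ(Q')$. The left hand side of (5.9) is therefore at most $C_q\lambda^{2(d+d^2)/q}$. As it increases with $q$, (5.9) follows.

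*The error of one local average.* Let $B=c+A\mathbb B\subset\Omega$ and $h=h(B)$. Let $\bar A$ have the eigenvectors of $A$ and the eigenvalues $\max(a_j,h)$. Put $V=\det\bar A$ and $Q(B)=c+2\bar A\mathbb B$. By (2.6) and the boundedness of $\Omega$,

$$h_n^d\le V\le C,\qquad h^s=c_0^{s+d/2}(nV)^{-1/2}\ge cn^{-1/2}. \tag{5.10}$$

In particular $n|Q(B)|\ge1$. Let $\Delta(B)$ be the largest of the numbers

$$\Big|\int\psi(z)(\hat f_h-f)(c+Az)\,dz\Big|,\qquad\Big|\int\psi(z)(\hat w_h-mf)(c+Az)\,dz\Big|,$$

where $\psi$ is $\omega$ or the product of $\omega$ with a coordinate function. By Taylor's formula the expectations of these integrals are $O(h^s)$. Their random parts are the centred versions of $n^{-1}\sum_i\varphi(X_i)Y_i^k$, where

$$\varphi(u)=h^{-d}\int\psi(z)K\Big(\frac{u-c-Az}h\Big)\,dz .$$

The function $v\mapsto V\varphi(c+2\bar Av)$ is supported in $\mathbb B$ and has the Fourier transform

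$$2^{-d}\,\tilde\psi(A\bar A^{-1}\xi/2)\,\tilde K(h\bar A^{-1}\xi/2).$$

Both $\tilde\psi$ and $\tilde K$ are rapidly decreasing, and $|A\bar A^{-1}\xi|^2+|h\bar A^{-1}\xi|^2\ge|\xi|^2$. Hence $V\varphi\in C\mathcal F(Q(B))$, and by (5.10)

$$\Delta(B)\le C\,h(B)^s\{1+Z(Q(B))\}. \tag{5.11}$$

Let $\pi$ be the distribution of $c+Az$ when $z$ has a density proportional to $\omega(z)f(c+Az)$. If $\Delta(B)\le1/(2L)$, the integral in $\hat D_B$ is at least $1/(2L)$. Since the projection onto $\mathbb B$ is a contraction, this choice of $\pi$ then gives $e(B)\le C\Delta(B)$. Otherwise $\hat D_B\ge1/n$ gives $e(B)\le Cn\Delta(B)$. With $\Delta^*=\sup_{B\subset\Omega}\Delta(B)$ we obtain

$$e(B)\le C\Delta(B)+Cn\Delta^*\,I\{\Delta^*>1/(2L)\}. \tag{5.12}$$

By (5.10) all $Q(B)$ belong to $\mathcal Q(\mathbb B,Cn)$. Thus (5.9) and (5.11) imply

$$\|\Delta^*\|_q\le C_{q,\eta}\,h_n^sn^\eta\qquad\text{for all }q\ge1,\ \eta>0. \tag{5.13}$$

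It follows that $P(\Delta^*>1/(2L))$ decreases faster than any power of $n$. The last term in (5.12) is therefore $O(1/n)$ in every $L^q$, which is negligible by (5.10).

*Proof of (i).* Let $h_0$, $V_0$ and $Q_0=Q(E)$ be the quantities belonging to $E$, and let $\kappa B\supset E$. Then $\kappa B^0\supset E^0$, so that the ordered semi-axes of $B$ are at least $1/\kappa$ times those of $E$. If $h\ge h_0$, it follows that $(h/h_0)^{2s}=V_0/V\le\kappa^d$. With $t=\max(1,h_0/h)$ we therefore have in all cases

$$h\le Ch_0/t,\qquad V\le t^{2s}V_0,\qquad Q_0^0\subset2(E^0+h_0\mathbb B)\subset(\kappa+t)\,Q(B)^0 .$$

In coordinates in which $Q_0=\mathbb B$, the semi-axes of $Q(B)$ are at least $1/(\kappa+t)$, and their product is at most $t^{2s}$. Each of them is thus at most $Ct^{2s+d}$. The same bound holds for the centre of $Q(B)$, because $\kappa Q(B)$ contains the centre of $Q_0$. Hence $Q(B)\in\mathcal Q(Q_0,Ct^{2s+d})$.

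We group the ellipsoids $B$ according to $2^j\le t<2^{j+1}$, and use (5.11) and (5.9) with $\eta=1/(2s+d)$. This gives

$$\Big\|\sup_{\kappa B\supset E}\Delta(B)\Big\|_q\le C_qh_0^s\sum_{j\ge0}2^{-js}2^j\le C_qh_0^s,$$

and (i) follows from (5.12).

*Proof of (ii).* The first inequality follows from (5.12) and (5.13). For $|\alpha|=j\le2$ and $y\in\Omega$ the function $(\partial^\alpha K)((\cdot-y)/h_n)$ belongs to $C\mathcal F(y+h_n\mathbb B)$, and these balls lie in $\mathcal Q(\mathbb B,Cn)$. The biases of $\partial^\alpha\hat f_{h_n}$ and $\partial^\alpha\hat w_{h_n}$ are $O(h_n^{s-j})$. By (5.9), the derivatives of order $j$ of $\hat f_{h_n}-f$ and $\hat w_{h_n}-mf$ are therefore $O_p(h_n^{s-j-\eta/2})$, uniformly on $\Omega$. The remaining inequalities follow from this and the identity $\hat m-m=(\hat w_{h_n}-m\hat f_{h_n})/\hat f_{h_n}$. □

### 5.5 Proof of Theorem 2.4.

Let $\ell$ be the tangent plane of $m$ at $x$, and put $g=m-\ell$. We begin with an estimate common to (a) and (b). Let $\nu=s-1$ in case (a) and $\nu=2$ in case (b). In case (b) all constants below are uniform in $x\in\mathcal K$. We claim that for some $\theta\in(0,1)$

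$$g(p)-2g\Big(\frac{x+p}2\Big)\ge\theta\max\{g(p),|p-x|^\nu\}\qquad\text{for all }p\in\Omega. \tag{5.14}$$

Write $p=x+av$ with $|v|=1$, denote the left hand side by $\Gamma(a)$, and put $P(a)=\sum_{j=2}^{s-1}|\partial_v^jm(x)|a^j$. By compactness of the sphere, $P(a)\ge ca^\nu$ for $a\le1$. The function $\Gamma$ is nonnegative and nondecreasing, and its Taylor coefficients are $(1-2^{1-j})\partial_v^jm(x)/j!$ for $j\ge2$. The equivalence of norms on the polynomials of degree less than $s$ gives

$$\Gamma(a)=\sup_{[0,a]}|\Gamma|\ge cP(a)-Ca^s,\qquad\text{while}\qquad g(p)\le P(a)+Ca^s .$$

This proves (5.14) for $a\le a_0$, where $a_0$ is small. For $a>a_0$ it follows from $\Gamma(a)\ge\Gamma(a_0)$ and the boundedness of $g$ and $\Omega$.

We work on the event of Lemma A.2 (ii) with $\eta=1/(4s)$. Let $E=x+\epsilon\mathbb B$, where $\epsilon$ will tend to 0 for a fixed sample. Let $F\subset\Omega$ be an ellipsoid with centre $y$, and put $R=\|S\|^{1/2}$. The matrix $S$ is the same for the pairs $(F,E)$ and $(E,F)$. For either pair, $\rho E_1$ and $\rho E_2$ have diameter at least $cR$. By (5.14) the maximum of $g$ over each of them is at least $cR^\nu$.

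For the pair $(F,E)$, (5.8) and (5.14) give $2J_g(E_2)\le(1-\theta)J_g(\rho E_1)+C\epsilon$. Also $J_g(\rho E_1)\ge\frac12\max_{\rho E_1}g$. The first inequality in (5.3), and (5.4) for the pair $(E,F)$, both applied to $m$, now yield

$$\hat\Lambda(F,E)\le m(x)-cR^\nu+3h_n^{s-\eta}+C\epsilon,\qquad \hat\Lambda(E,F)\ge\ell(y)+cR^\nu-3h_n^{s-\eta}-C\epsilon. \tag{5.15}$$

These bounds will be used for large $R$. If $R\le h_n$, every cell $B$ involved has semi-axes at most $h_n$, so that $h(B)=h_n$. As $\hat f_{h_n}\ge1/(2L)$, definition (2.7) shows that for some probability measure $\hat\pi$ on $B$

$$\hat X_B=\int z\,d\hat\pi(z),\qquad\hat Y_B=\int\hat m\,d\hat\pi,\qquad\text{where }B\subset x+2R\,\mathbb B. \tag{5.16}$$

*(a)* Put $m_1=m+\hat m(x)-m(x)$ and $\ell_1=\ell+\hat m(x)-m(x)$. If $R\le h_n^{1+2\eta}$, then (5.16) and the bound for $D(\hat m-m)$ give $e_{m_1}(B)\le2h_n^{s+\eta}$. Lemma A.1, applied to $m_1$, yields

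$$\hat\Lambda(F,E)\le\hat m(x)+6h_n^{s+\eta}+C\epsilon,\qquad\hat\Lambda(E,F)\ge\ell_1(y)-6h_n^{s+\eta}-C\epsilon. \tag{5.17}$$

If $R>h_n^{1+2\eta}$, then $cR^{s-1}\ge ch_n^{s-1/2}\ge4h_n^{s-\eta}$, and (5.17) follows from (5.15). So (5.17) holds for all $F$. We argue as in Section 5.2 and let $\epsilon\to0$ to obtain $|\hat m_C(x)-\hat m(x)|\le6h_n^{s+\eta}$.

*(b)* The bound for $D^2(\hat m-m)$ shows that $\hat m$ is convex on $x+2h_n\mathbb B$. Let $\hat\ell$ be its tangent plane at $x$. If $R\le h_n$, then $e_{\hat m}(B)=0$ by (5.16). Lemma A.1, applied to $\hat m$, yields

$$\hat\Lambda(F,E)\le\hat m(x)+C\epsilon,\qquad\hat\Lambda(E,F)\ge\hat\ell(y)-C\epsilon. \tag{5.18}$$

Now let $R>h_n$. Since $|y-x|\le R$, each of the quantities $h_n^{s-\eta}$, $|\hat m(x)-m(x)|$ and $|\hat\ell(y)-\ell(y)|$ is at most $2h_n^{s-2-\eta}R^2$. As $h_n^{s-2-\eta}\to0$, (5.18) follows from (5.15). Letting $\epsilon\to0$ gives $\hat m_C(x)=\hat m(x)$, simultaneously for all $x\in\mathcal K$.

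*(c)* Fix $T>1$. Let $E$ have a semi-axis of length $Th_n$ in the flat direction, and let its other semi-axes tend to 0. In the limit $b(E)=o(h_n^s)$ by Taylor's formula, and $h(E)=h_nT^{-1/(2s+d-1)}$ by (2.6). The assertion follows because $T$ is arbitrary.

*(d)* Let $E$ have $d-r$ semi-axes of a small fixed length $a$ in the disc, and let the others tend to 0. In the limit $b(E)=0$ and $h(E)^{2s+r}a^{d-r}=h_n^{2s+d}$, which gives the stated rate.

Suppose finally that the Hessian has constant rank $r$ near $x$. The set

$$\mathcal Z=\{y\in\mathcal X:\nabla m(y)=\nabla m(x)\} \tag{5.19}$$

agrees in the interior of $\mathcal X$ with the convex set $\{g=0\}$. By the constant rank theorem it is a submanifold of dimension $d-r$ near $x$. A convex set with this property has an affine hull of dimension $d-r$ and contains $x$ in its relative interior. This provides the disc. The last step is the convex case of a classical fact [see Hartman and Nirenberg (1959)]. □

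### 5.6 Proof of Theorem 3.1.

Every $g\in\mathcal M(\tau_n)$ satisfies (2.2) with $L+1$ in place of $L$, and $b_g(E)\le b(E)+2\tau_n$. The upper bound in (3.1) therefore follows from Theorems 2.3 and 2.4 (d).

For the lower bound we construct $m_n\in\mathcal M(\tau_n)$ with

$$|m_n(x)-m(x)|\ge c\tau_n,\qquad n\int_{\mathcal X}(m_n-m)^2\le C. \tag{5.20}$$

The Kullback-Leibler divergence of the two models, $\mathrm{KL}=\frac n2\int(m_n-m)^2f/\sigma^2$, is then bounded. Every estimate has risk at least $\frac18e^{-\mathrm{KL}}|m_n(x)-m(x)|$ under one of them [see Tsybakov (2009), Theorem 2.2], which proves (3.1). Below, $\epsilon>0$ is a small constant independent of $n$.

*Case (i).* Write $b(a)=b([x-a,x+a])$. For $a\ge h_n$ equation (2.6) gives

$$h([x-a,x+a])^s=t(a):=h_n^s(h_n/a)^{1/2}\le a^s .$$

Fix $a_*>0$ with $[x-4a_*,x+4a_*]\subset\Omega$. If $b(a_*)<t(a_*)$, then $\tau_n=O(n^{-1/2})$, and we take $m_n=m+\tau_n$. Otherwise let $a$ be the smallest number in $[h_n,a_*]$ with $b(a)\ge t(a)$. Either $a=h_n$ or $b(a)=t(a)$, and in both cases $\tau_n\le2t(a)$. Hence

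$$\tau_n\le2b(a),\qquad\tau_n\le2a^s,\qquad na\tau_n^2\le C. \tag{5.21}$$

Let $\chi$ be smooth and supported in $[-2,2]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\varphi(y)=m''(y)\chi((y-x)/a)$ and $M=a\int\varphi$. Since $2b(a)=\int(a-|y-x|)_+m''(y)\,dy$, we have $M\ge\tau_n$.

Let $\beta_\pm$ be rescaled copies of a fixed smooth probability density, supported in $x\pm[3a,4a]$. Choose $\alpha_\pm\ge0$ such that $\alpha_+\beta_++\alpha_-\beta_-$ has the same integral and first moment as $\varphi$. Then there is a function $u$ supported in $[x-4a,x+4a]$ with $u''=\alpha_+\beta_++\alpha_-\beta_--\varphi$. It satisfies

$$u(x)=\frac12\int|y-x|\,u''(y)\,dy\ge\frac M2,\qquad|u|\le CM .$$

Taylor's formula for $m''$ and the equivalence of norms on polynomials give $a^j|m^{(j)}|\le C(M+a^s)$ on $[x-2a,x+2a]$ for $2\le j\le s$. Hence $a^j|u^{(j)}|\le C(M+a^s)$ for $0\le j\le s$.

Put $m_n=m+\epsilon\tau_nu/M$. This function is convex because $\epsilon\tau_n/M\le1$. By (5.21),

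$$\|m_n-m\|_{C^s}\le C\epsilon\tau_n(a^{-s}+M^{-1})\le C\epsilon,\qquad|m_n-m|\le C\epsilon\tau_n .$$

For small $\epsilon$ we obtain $m_n\in\mathcal M(\tau_n)$, and (5.20) follows from (5.21).

*Case (ii).* Adding a bump to $m$ would in general destroy convexity in the flat directions. We perturb the Legendre transform instead. Put $h=n^{-1/(2s+r)}$ and $p_0=\nabla m(x)$, so that $\tau_n=h^s$. Let $\chi$ be smooth and supported in $\mathbb B$, with $0\le\chi\le1$ and $\chi=1$ near 0. Define

$$G(p)=\epsilon h^s\chi\Big(\frac{p-p_0}h\Big),\qquad\Phi(z)=z+\nabla G(\nabla m(z)),$$

where $z$ ranges over a compact convex neighbourhood of $\mathcal X$ on which $m$ is convex and of class $C^s$. We have $\|\Phi-\mathrm{id}\|_{C^{s-1}}\le C\epsilon$ and, as $s\ge3$, $\|\Phi-\mathrm{id}\|_{C^1}\to0$. By the contraction principle $\Phi$ is injective and its inverse $\Psi$ is defined on a neighbourhood of $\mathcal X$. Moreover $\|\Psi-\mathrm{id}\|_{C^{s-1}}\le C\epsilon$, and $\Psi\to\mathrm{id}$ uniformly. Define $m_n$ by

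$$m_n(\Phi(z))=m(z)+p^T\nabla G(p)-G(p),\qquad p=\nabla m(z). \tag{5.22}$$

The gradient of the right hand side with respect to $z$ is $D\Phi(z)^Tp$. Hence $\nabla m_n=\nabla m\circ\Psi$, and $m_n\in C^s$. With $H=D^2m(z)$,

$$D^2m_n(\Phi(z))=H\big(I+D^2G(p)H\big)^{-1}=H^{1/2}\big(I+H^{1/2}D^2G(p)H^{1/2}\big)^{-1}H^{1/2}.$$

This matrix is nonnegative definite for large $n$, so $m_n$ is convex. By (5.22) and Taylor's formula,

$$(m_n-m)(\Phi(z))=-G(p)+O(h^{2s-2}).$$

Thus $|m_n-m|\le2\epsilon h^s$. The chain rule and the uniform continuity of $D^sm$ give $\|m_n-m\|_{C^s}\le C\epsilon+o(1)$. For small $\epsilon$ it follows that $m_n\in\mathcal M(\tau_n)$. Since $\Phi(x)=x$, we also have $m_n(x)-m(x)=-\epsilon h^s$.

Outside the set $W_h=\{y\in\mathcal X:|\nabla m(y)-p_0|<h\}$ we have $\Phi(y)=y$ and $m_n(y)=m(y)$. It remains to show that $|W_h|\le Ch^r$.

Let $g=m-\ell$ as in Section 5.5. Because $m$ is convex beyond $\mathcal X$, the set $\mathcal Z$ in (5.19) equals $\{y\in\mathcal X:g(y)=0\}$. It is compact and convex, and $x$ lies in its relative interior. For $y\in\mathcal Z$ write $x=\lambda y+(1-\lambda)y'$ with $y'\in\mathcal Z$ and $0<\lambda<1$. Convexity gives $g(x+\lambda v)\le\lambda g(y+v)$ for small $v$, so that $D^2m(y)-\lambda D^2m(x)$ is nonnegative definite. The Hessian therefore has rank at least $r$ on all of $\mathcal Z$.

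Consequently each point of $\mathcal Z$ has a neighbourhood in which $r$ components of $\nabla m$ are part of a $C^1$ coordinate system. After shrinking this neighbourhood, its intersection with $W_h$ has volume $O(h^r)$. Finitely many such neighbourhoods cover $\mathcal Z$, and for small $h$ they cover $W_h$. Hence $|W_h|\le Ch^r$ and

$$n\int_{\mathcal X}(m_n-m)^2\le Cnh^{2s+r}=C.$$

This proves (5.20) and the theorem. □
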